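# Conditional Infimum and Hidden Convexity under Inequality Constraints on Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chancelier and De Lara have characterized, by a sign condition, the linear-quadratic functions whose conditional infimum with respect to the square mapping is convex. We extend this characterization to the correspondences in which each square is fixed, bounded above or bounded below. To this end, we introduce Schur-signed matrices, defined by finitely many sign conditions on Schur complements, and we prove a theorem of Perron–Frobenius type for them. We deduce that the conditional infimum is convex if and only if an explicit matrix is Schur-signed. In that case, it is the value of a semidefinite program. Otherwise, it is not even the minimum of countably many convex functions. We obtain new classes of nonconvex quadratic problems with hidden convexity, and we show that upper bounds make the recognition problem coNP-hard.

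## 1 Introduction

A nonconvex minimization problem may become convex once it is written in suitable variables. For a linear-quadratic function
$$q(w)=w^\top Aw+b^\top w,\qquad w\in\mathbb R^d,$$
with $A$ symmetric, natural variables are the squares $s(w)=(w_1^2,\dots,w_d^2)$. Chancelier and De Lara study this change of variables through the conditional infimum $x\mapsto\inf\{q(w)\mid s(w)=x\}$. Their main result [3, Proposition 8] states that this function is convex if and only if
$$\exists\,\varepsilon\in\{-1,1\}^d:\qquad \varepsilon_ib_i\le0\ \ \forall i,\qquad \varepsilon_i\varepsilon_jA_{ij}\le0\ \ \forall i\ne j.\tag{1}$$
They return to this characterization in [4, §3.1], where they speak of block-signed pairs. Conditions of this type are also known to make semidefinite relaxations exact [20, 10, 18]. In this paper, each equality $w_i^2=x_i$ may be replaced by $w_i^2\le x_i$ or by $w_i^2\ge x_i$, and we determine exactly when the conditional infimum is convex. We first discuss the optimization problem, then the matrix problem behind it.

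With upper bounds, the conditional infimum is the value function of quadratic programming over symmetric boxes, and (1) is no longer necessary: for instance, any convex $q$ has a convex value function. Convexity and sign patterns are the two standard conditions that guarantee exact relaxations for all right-hand sides. Kojima, Kim and Arima [11] have recently combined them, together with rank bounds, in sparse problems whose cliques overlap in at most one variable. Other works give sufficient conditions for diagonal problems [2], or describe the exact instances over one fixed feasible set [5, 14]. To our knowledge, no necessary and sufficient condition on $(A,b)$ was known for exactness over all symmetric boxes. Our main result, Theorem 11, gives one for every mixture of equalities, upper bounds and lower bounds. It reduces to (1) when all constraints are equalities. It also covers open sets of dense problems that are neither convex nor of the form (1).

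The matrix problem is to understand the kernels of the positive semidefinite matrices obtained from a given matrix by changing its diagonal. Factor analysis offers two classical answers (see [13, Theorems 2 and 3]). Shapiro [17] treats arbitrary changes of the diagonal, and Reiersøl [15] treats decreases of the diagonal of a positive definite matrix. Each answer involves a single sign vector, for the matrix or for its inverse, and similar conditions appear in [9]. Upper bounds require us to treat *increases* of the diagonal of an indefinite matrix. Here a single sign vector is not enough, and we attach signs to pivots of Schur complements. Theorem 7 solves this matrix problem.

We proceed in the following order. In Sect. 2, we define Schur-signed matrices and establish their properties. In Sect. 3, we relate the convexity of the conditional infimum to kernels and to semidefinite programming. In Sect. 4, we prove the main result and apply it to minimization problems. Sect. 5 lists open questions.

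## 2 Schur-signed matrices

Definitions are given in §2.1 and examples in §2.2. In §2.3, we characterize Schur-signed matrices by the kernels of their diagonal shifts.

Matrices are real, symmetric and indexed by a finite set $N$. We write $F+i$ for $F\cup\{i\}$. Inequalities between vectors are componentwise, and $s$ denotes the square mapping in any dimension. A matrix is *irreducible* if the graph of its nonzero off-diagonal entries is connected.

### 2.1 Definitions

**Background on Schur complements.** Let $\mathcal P(B)$ be the family of subsets $F\subset N$ such that $B_{FF}\succ0$, including the empty set. It is closed under taking subsets. For $F\in\mathcal P(B)$, the Schur complement
$$B/F=B_{F^cF^c}-B_{F^cF}B_{FF}^{-1}B_{FF^c}$$
has the same nullity as $B$, and it is positive semidefinite if and only if $B$ is. For $F'\subset F^c$, we have
$$F\cup F'\in\mathcal P(B)\iff F'\in\mathcal P(B/F),\qquad\text{and then}\quad B/(F\cup F')=(B/F)/F'.\tag{2}$$

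**Critical pairs and active faces.** We view the subsets of $N$ as the vertices of the cube $[0,1]^N$. A *critical pair* $(F,i)$ is an edge of the cube that leaves $\mathcal P(B)$. That is, $F\in\mathcal P(B)$, $i\notin F$ and $(B/F)_{ii}\le0$.

For distinct $i,j\notin F$, the *face* $(F;i,j)$ is the square with vertices $F$, $F+i$, $F+j$ and $F+i+j$. It is *active* if $F\in\mathcal P(B)$ and $F+i+j\notin\mathcal P(B)$. An active face contains exactly two critical pairs, one on each increasing path from $F$ to $F+i+j$. The other faces contain none. For an active face, we set
$$\alpha=(B/F)_{ii},\qquad\beta=(B/F)_{jj},\qquad\gamma=(B/F)_{ij}.\tag{3}$$

**Definition 1.** A *signing* of $B$ assigns a sign $\varepsilon(F,i)\in\{-1,1\}$ to each critical pair, so that every active face obeys the following *rule* (up to exchanging $i$ and $j$).

| Case | Rule of the face $(F;i,j)$ |
|---|---|
| $\alpha\le0,\ \beta\le0$ | $\varepsilon(F,i)\,\varepsilon(F,j)\,\gamma\le0$ |
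| $\alpha\le0<\beta$ | $\varepsilon(F,i)=\varepsilon(F+j,i)$ |
| $\alpha>0,\ \beta>0$ | $\varepsilon(F+i,j)\,\varepsilon(F+j,i)\,\gamma\le0$ |

The matrix $B$ is *Schur-signed* if it has a signing.

In the first case, the rule is *void* when $\gamma=0$. In the third case, $\gamma^2\ge\alpha\beta>0$. Thus every nonvoid rule prescribes the product of two signs, and Definition 1 asks that a finite signed graph be balanced in the sense of Harary [7].

Let $F\in\mathcal P(B)$ and $T\subset F^c$. By (2), the critical pairs, active faces and rules of $(B/F)_{TT}$ are those of $B$ in the subcube between $F$ and $F\cup T$. In particular, a signing of $B$ restricts to a signing of $(B/F)_{TT}$.

**Definition 2.** A subspace of $\mathbb R^N$ is *split* if it has a basis of vectors with pairwise disjoint supports. A matrix $B$ has the *splitting property* if $\ker(B+\operatorname{diag}\nu)$ is split for every $\nu>0$ such that $B+\operatorname{diag}\nu\succeq0$.

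### 2.2 Examples

**One positive definite block.** Suppose that $R=\{i\mid B_{ii}>0\}$ belongs to $\mathcal P(B)$. Then $\mathcal P(B)$ consists of the subsets of $R$, and the critical pairs are the $(F,i)$ with $F\subset R$ and $i\notin R$. The second rule says that $\varepsilon(F,i)$ does not depend on $F$, and the third case never occurs. Hence $B$ is Schur-signed if and only if
$$\exists\,\varepsilon\in\{-1,1\}^{N\setminus R}:\qquad\varepsilon_i\varepsilon_j(B/F)_{ij}\le0\quad\text{for all }F\subset R\text{ and distinct }i,j\notin R.\tag{4}$$
For a matrix with nonpositive diagonal, this reads $\varepsilon_i\varepsilon_jB_{ij}\le0$ for $i\ne j$.

**An obstruction of order three.** Let $v\in\mathbb R^3$ have no zero component, let $0<\delta<1$, and set
$$S=vv^\top-\delta\operatorname{diag}s(v).\tag{5}$$
The family $\mathcal P(S)$ consists of the empty set and the singletons. The three faces $(\emptyset;l,m)$ fall in the third case, with $\gamma=v_lv_m$. The three faces $(\{l\};m,n)$ fall in the first case, with $\gamma=-\frac{\delta}{1-\delta}v_mv_n$. Each critical pair lies in two faces, so multiplying the six rules would show that the product of the six values of $\gamma$ is positive. This product is negative. Hence $S$ is not Schur-signed.

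For $\delta=0$, the last three rules are void and $S$ is Schur-signed. However, no signing of $vv^\top$ has $\varepsilon(F,i)$ independent of $F$, because the product of the three off-diagonal entries is positive.

### 2.3 Properties of Schur-signed matrices

We start with two lemmas on kernels. A *base* of a matrix $M\succeq0$ is a set $I\in\mathcal P(M)$ of cardinality $\operatorname{rank}M$. For $j\notin I$, let $u^j$ be the unique vector of $\ker M$ with support in $I+j$ and with $u^j_j=1$. These vectors form a basis of $\ker M$.

**Lemma 3.** *Let $M\succeq0$ have base $I$. The following are equivalent:*

1. *$\ker M$ is split;*
2. *$s(\ker M)$ is convex;*
3. *the vectors $u^j$, $j\notin I$, have pairwise disjoint supports.*

**Proof.** Clearly 3 implies 1. Under 1, the set $s(\ker M)$ is the convex cone generated by the squares of the basis vectors, which gives 2.

Assume 2, and let $j,k\notin I$ be distinct. As $s(\ker M)$ is a convex cone, some $z\in\ker M$ satisfies $s(z)=s(u^j)+s(u^k)$. The components outside $I$ show that $z=\pm u^j\pm u^k$. Expanding $z_i^2$ gives $u_i^ju_i^k=0$ for every $i$. ∎

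**Lemma 4.** *Let $B$ be irreducible and have the splitting property. If $\nu>0$ and $B+\operatorname{diag}\nu\succeq0$, then this matrix has nullity at most one.*

**Proof.** Suppose that $M=B+\operatorname{diag}\nu\succeq0$ has nullity at least two. Increasing $\nu_l$ replaces the kernel by its intersection with $\{z_l=0\}$, so we may assume that the nullity is exactly two. Let $I$ be a base of $M$, with $N\setminus I=\{j,k\}$.

For $\mu\in\mathbb R^I$, add $\mu$ to the diagonal of $B_{II}$, and let $\Delta(\mu)$ be the minor with rows $I+j$ and columns $I+k$. The polynomial $\Delta$ does not involve the entries $(j,j)$ and $(k,k)$, and $\Delta(\nu_I)=0$.

• We show that $\Delta$ vanishes identically. For $\mu$ in a small open box $U$ around $\nu_I$, we have $\mu>0$ and $B_{II}+\operatorname{diag}\mu\succ0$. Complete $\mu$ with shifts at $j$ and $k$ so that the resulting matrix $M(\mu)$ has a Schur complement $M(\mu)/I$ with zero diagonal. These two shifts are continuous in $\mu$, hence positive if $U$ is small enough. The off-diagonal entry of $M(\mu)/I$ is $\pm\Delta(\mu)/\det M(\mu)_{II}$.

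Let $\mu\in U$ be a zero of $\Delta$. Then $M(\mu)\succeq0$ has base $I$, and its vectors $u^j,u^k$ have disjoint supports by Lemma 3. Given $i\in I$, one of them vanishes at $i$, so it stays in the kernel when the entry $(i,i)$ is changed arbitrarily. It provides a dependence between the rows $I+j$ or between the columns $I+k$. Thus $\Delta$ vanishes on the line through $\mu$ in direction $i$. Starting from $\nu_I$ and changing one coordinate at a time, we get $\Delta=0$ on $U$, hence everywhere.

• We exhibit a nonzero coefficient of $\Delta$. Take a shortest path $j=l_0,\dots,l_m=k$ in the graph of $B$, and let $I_0$ be its set of inner vertices. Up to sign, the coefficient of $\prod_{i\in I\setminus I_0}\mu_i$ is the minor of $B$ with rows $l_0,\dots,l_{m-1}$ and columns $l_1,\dots,l_m$. As the path has no chord, this submatrix is triangular, with nonzero diagonal entries $B_{l_rl_{r+1}}$. This is a contradiction. ∎

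The next proof uses a principle that goes back to Longuet-Higgins [12]: a real eigenvector can be oriented consistently over a contractible family of matrices on which its eigenvalue stays simple.

**Proposition 5.** *A matrix with the splitting property is Schur-signed.*

**Proof.** We argue in four steps.

• *Reduction.* The splitting property passes to each irreducible diagonal block, by taking $\nu$ large on the other blocks. Given signings $\varepsilon^a$ of the blocks $N_a$, set $\varepsilon(F,i)=\varepsilon^a(F\cap N_a,i)$ for $i\in N_a$. If $i$ and $j$ lie in the same block, the rule of an active face $(F;i,j)$ is inherited. Otherwise $\gamma=0$, and the rule is either void or an equality that holds by construction.

So we assume that $B$ is irreducible. After multiplying $B$ by a positive constant, we also assume that $H=\mathrm{Id}-B\succ0$.

• *Orientation of eigenvectors.* For $p\in[0,1]^N$, let $P=\operatorname{diag}p$, and let $\rho(p)$ be the largest eigenvalue of $PHP$. It is also the largest eigenvalue of $H^{1/2}P^2H^{1/2}$, so that
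$$\rho(p)=\max_{y\ne0}\frac{\sum_lp_l^2(Hy)_l^2}{y^\top Hy}.\tag{6}$$
Let $\Sigma$ be the set of $p$ for which $\rho(p)=1$ and this eigenvalue is simple. Equivalently,
$$\mathrm{Id}-PHP=\mathrm{Id}-P^2+PBP\tag{7}$$
is positive semidefinite with nullity one. For $p\in\Sigma$, let $v$ span the kernel of (7), and put $z=Pv$. Then $v=PHz$, so $z\ne0$ and $z=P^2Hz$. We call $p$ *flat* if $Bz=0$, and we let $\Sigma_0$ be the set of nonflat points of $\Sigma$.

Let $p\in\Sigma_0$ and $p^t=(1-t)p+t\mathbf 1$, with $0<t\le1$. At $p$, the quotient in (6) equals $1$ for $y=z$. It increases strictly when $p$ is replaced by $p^t$, unless $(Hz)_l=0$ whenever $p_l<1$. In that event $Hz=P^2Hz=z$, so $p$ would be flat. Hence $\rho(p^t)>1$.

With $P_t=\operatorname{diag}p^t$, which is invertible, we have
$$0\preceq\rho(p^t)\,\mathrm{Id}-P_tHP_t=P_t(B+\operatorname{diag}\nu)P_t,\qquad\nu_l=\frac{\rho(p^t)}{(p^t_l)^2}-1>0.$$
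By Lemma 4, the eigenvalue $\rho(p^t)$ is simple. Its eigenline is therefore a continuous function of $(p,t)\in\Sigma_0\times[0,1]$, and it is constant for $t=1$. Homotopies lift from projective space to the sphere [8, Proposition 1.30]. We thus obtain a unit kernel vector $v(p)$ of (7) that is continuous on $\Sigma_0$. At flat points, we let $v(p)$ be the unit kernel vector whose first nonzero component is positive.

• *Definition of the signs.* For a critical pair $(F,i)$, let $p^{F,i}$ equal $1$ on $F$, equal $(1-(B/F)_{ii})^{-1/2}$ at $i$, and vanish elsewhere. At this point, the Schur complement of (7) with respect to $F$ is diagonal, with entry $0$ at $i$ and entries $1$ elsewhere. So $p^{F,i}\in\Sigma$ and $v_i(p^{F,i})\ne0$. We set
$$\varepsilon(F,i)=\operatorname{sign}v_i(p^{F,i}).$$

• *Verification of the rules.* Fix an active face $(F;i,j)$, with the notation (3). Consider points $p$ that equal $1$ on $F$ and vanish outside $F+i+j$. By taking the Schur complement in (7), we see that $p\in\Sigma$ if and only if
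$$W(p)=\begin{pmatrix}1-(1-\alpha)p_i^2&\gamma p_ip_j\\ \gamma p_ip_j&1-(1-\beta)p_j^2\end{pmatrix}$$
is positive semidefinite of rank one. In that case $(v_i,v_j)$ spans $\ker W(p)$. Moreover, $z$ is supported in $F+i+j$ and $(Bz)_F=0$. Hence $(z_i,z_j)$ determines $z$, and
$$(Bz)_i=\alpha z_i+\gamma z_j,\qquad(Bz)_j=\gamma z_i+\beta z_j.\tag{8}$$

Suppose first that $\gamma=0$. Unless the rule is void, we may assume $\alpha\le0<\beta$. The segment $p_i=(1-\alpha)^{-1/2}$, $p_j\in[0,1]$, lies in $\Sigma$ and joins $p^{F,i}$ to $p^{F+j,i}$. Along it, $v_j=0$, $v_i\ne0$, and the lines spanned by $v$ and by $z$ are constant. So either all its points are flat or none is. In both cases $v(p)$ is continuous along the segment, and the rule holds.

Suppose now that $\gamma\ne0$, and write $\alpha^+=\max(\alpha,0)$. As the face is active, $\alpha^+\beta^+\le\gamma^2$. Define an arc $\Gamma$ by
$$p_i=(1-\alpha+|\gamma|r)^{-1/2},\qquad p_j=(1-\beta+|\gamma|/r)^{-1/2},\qquad r\in\Big[\frac{\alpha^+}{|\gamma|},\frac{|\gamma|}{\beta^+}\Big]\subset[0,+\infty],$$
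with limiting values at $r=0$ and $r=+\infty$. Its first endpoint is $p^{F,i}$ if $\alpha\le0$, and $p^{F+i,j}$ if $\alpha>0$. Symmetrically, its second endpoint is the point attached to the other critical pair of the face. For $0<r<+\infty$, the diagonal entries of $W(p)$ are $|\gamma|rp_i^2$ and $|\gamma|p_j^2/r$. Hence $\Gamma\subset\Sigma$, with $\gamma v_iv_j<0$ for $0<r<+\infty$, and $\gamma z_iz_j\le0$ on all of $\Gamma$.

If $\Gamma$ contains a flat point, then (8) gives $\alpha\beta=\gamma^2$, $z_i\neq0$ and $\alpha z_i^2=-\gamma z_iz_j\ge0$. So $\alpha,\beta>0$, and $\Gamma$ is a single point. Thus $v(p)$ is continuous on $\Gamma$ in every case.

It follows that $v_i$ and $v_j$ have constant signs $\sigma_i$ and $\sigma_j$ for $0<r<+\infty$, with $\sigma_i\sigma_j\gamma<0$. By continuity, a critical pair of the face whose second component is $l\in\{i,j\}$ receives the sign $\sigma_l$. This gives the rule in each of the three cases. ∎

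The converse rests on a monotonicity property.

**Proposition 6.** *If $B$ is Schur-signed and $\nu\ge0$, then $B+\operatorname{diag}\nu$ is Schur-signed.*

**Proof.** It is enough to treat the matrix $\tilde B$ obtained by adding $t>0$ to one entry $B_{kk}$. We have $\mathcal P(B)\subset\mathcal P(\tilde B)$, and these families contain the same sets $F$ avoiding $k$. For such a set, $B/F$ and $\tilde B/F$ differ only at $(k,k)$. Let $\varepsilon$ be a signing of $B$.

• *Definition of the new signs.* A critical pair $(F,i)$ of $\tilde B$ with $k\notin F$ is critical for $B$, and we set $\tilde\varepsilon(F,i)=\varepsilon(F,i)$. For a critical pair $(F+k,i)$ of $\tilde B$, with $k\notin F$, we set
$$\tilde\varepsilon(F+k,i)=\begin{cases}\varepsilon(F,i)&\text{if }(B/F)_{ii}\le0,\\-\operatorname{sign}\big((B/F)_{ik}\big)\,\varepsilon(F+i,k)&\text{if }(B/F)_{ii}>0.\end{cases}\tag{9}$$
In the second line, the face $(F;i,k)$ of $\tilde B$ falls in the third case of Definition 1. So $(B/F)_{ik}\ne0$ and $(F+i,k)$ is critical.

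Every active face $(F;i,j)$ of $\tilde B$ with $k\notin F$ obeys its rule. Indeed, if one of its critical pairs has first component $F+k$, the rule holds by (9). Otherwise the face has the same critical pairs, signs and rule as for $B$.

It remains to treat an active face $(F+k;i,j)$ of $\tilde B$. Let $T=\{i,j,k\}$, $S=(B/F)_{TT}$ and $\tilde S=(\tilde B/F)_{TT}$. We work in the corresponding three-dimensional subcube and drop $F$ from the notation. For example, $\varepsilon(i,k)$ stands for $\varepsilon(F+i,k)$. We already know that $\tilde\varepsilon$ violates no rule on the five other faces of this subcube.

• *First case: $\mathcal P(\tilde S)$ contains a set with two elements.* Every positive diagonal shift of $\tilde S$ then has nullity at most one. By Proposition 5, $\tilde S$ has a signing $\eta$. No rule of $\tilde S$ is void: a void rule would provide a plane of $\mathbb R^3$ on which the quadratic form is nonpositive, whereas there is a plane on which it is positive definite.

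Hence $\tilde\varepsilon$ obeys the rule of an active face if and only if the product of $\tilde\varepsilon\eta$ over the critical pairs of that face is $1$. For an inactive face, this product is empty and equals $1$. Each critical pair lies in two faces, so the six products multiply to $1$. Five of them equal $1$, and therefore so does the sixth.

• *Second case: $\mathcal P(\tilde S)$ contains no set with two elements.* The same is then true of $\mathcal P(S)$. Put
$$\sigma_l=\tilde\varepsilon(k,l)\ \ (l=i,j),\qquad c(\tau)=S_{ij}-\tau S_{ik}S_{jk},\qquad g=\sigma_i\sigma_jc,\qquad\tilde\tau=1/\tilde S_{kk}>0.$$
The function $g$ is affine, and the rule to be proved is $g(\tilde\tau)\le0$.

We first find $\tau\le\tilde\tau$ with $g(\tau)\le0$. If $S_{ii}>0$, let $\tau_i=S_{ii}/S_{ik}^2$. As $(k,i)$ is critical for $\tilde S$, we have $\tau_i\le\tilde\tau$. Moreover,
$$c(\tau_i)=-\frac{S_{ii}}{S_{ik}}\,(S/\{i\})_{jk}.$$
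So (9) and the rule of the face $(i;j,k)$ for $S$ give
$$\sigma_i\,\varepsilon(i,j)\,c(\tau_i)\le0.\tag{10}$$
The symmetric statement holds if $S_{jj}>0$. We now use the rule of the face $(\emptyset;i,j)$ for $S$.

- If $S_{ii},S_{jj}\le0$, it reads $g(0)\le0$.
- If $S_{jj}\le0<S_{ii}$, it gives $\varepsilon(i,j)=\varepsilon(\emptyset,j)=\sigma_j$, and (10) reads $g(\tau_i)\le0$. The case $S_{ii}\le0<S_{jj}$ is symmetric.
- If $S_{ii},S_{jj}>0$, it reads $\varepsilon(i,j)\varepsilon(j,i)c(0)\le0$. Multiplying by (10) and by its symmetric version, we get $g(0)g(\tau_i)g(\tau_j)\le0$. So one of these three values is nonpositive.

To conclude, suppose first that $S_{kk}>0$. The rules of the faces $(\emptyset;l,k)$ for $S$, compared with (9), give $\varepsilon(k,l)=\sigma_l$ for $l=i,j$. The rule of $(k;i,j)$ for $S$ then reads $g(1/S_{kk})\le0$. As $\tau\le\tilde\tau<1/S_{kk}$, we get $g(\tilde\tau)\le0$.

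If $S_{kk}\le0$, the rules of the faces $(\emptyset;l,k)$ and (9) give $\sigma_l\varepsilon(\emptyset,k)S_{lk}\le0$ for $l=i,j$. Hence $\sigma_i\sigma_jS_{ik}S_{jk}\ge0$, so $g$ is nonincreasing and $g(\tilde\tau)\le g(\tau)\le0$. ∎

**Theorem 7.** *A symmetric matrix $B$ is Schur-signed if and only if it has the splitting property. If $B$ is irreducible, this holds if and only if every positive semidefinite matrix $B+\operatorname{diag}\nu$, with $\nu>0$, has nullity at most one.*

**Proof.** Subspaces of dimension at most one are split. So, by Lemma 4 and Proposition 5, we only need to show that a Schur-signed matrix has the splitting property.

Suppose that $M=B+\operatorname{diag}\nu\succeq0$, with $\nu>0$, has a kernel that is not split. Let $I$ be a base. By Lemma 3, there are $i\in I$ and distinct $j,k\notin I$ with $u^j_iu^k_i\ne0$. Put $F=I\setminus\{i\}$ and $T=\{i,j,k\}$. The matrix $M/F$ is positive semidefinite of rank one, say $M/F=vv^\top$, and $v_i\ne0$. From $Mu^j=0$ we get $v_j=-v_iu_i^j\ne0$. Likewise $v_k\ne0$.

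Let $\tilde B$ be obtained from $M$ by subtracting $\delta v_l^2$ from the entry $(l,l)$, for each $l\in T$. For small $\delta\in(0,1)$, the matrix $\tilde B-B$ is diagonal and nonnegative, so $\tilde B$ is Schur-signed by Proposition 6. Then $(\tilde B/F)_{TT}$ is Schur-signed too. But this matrix has the form (5), a contradiction. ∎

Shapiro's theorem corresponds to irreducible matrices $B$ with negative diagonal. For almost all matrices, Definition 1 reduces to inequalities on three indices at a time.

**Corollary 8.** *Suppose that no rule of $B$ is void. Then $B$ is Schur-signed if and only if there are no $F\in\mathcal P(B)$ and three-element set $T=\{i,j,k\}\subset F^c$ such that $S=(B/F)_{TT}$ satisfies*
$$S_{ij}S_{ik}S_{jk}>0\qquad\text{and}\qquad S_{ll}<\frac{S_{lm}S_{ln}}{S_{mn}}\ \text{ whenever }\{l,m,n\}=T.\tag{11}$$

**Proof.** A positive semidefinite matrix of order three has a nonsplit kernel exactly when it equals $vv^\top$ for a vector $v$ with no zero component. Condition (11) says that $S+\operatorname{diag}\nu$ has this form for some $\nu>0$. By Theorem 7, $S$ is Schur-signed if and only if (11) fails. This proves necessity.

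Conversely, let $Z_0$ be the subcomplex of the cube formed by the cells with all vertices in $\mathcal P(B)$. Let $Z_1$ be formed by the cells with no vertex in $\mathcal P(B)$. They are disjoint, $Z_0$ is star-shaped about $0$, and $Z_1$ is empty or star-shaped about $\mathbf 1$. With coefficients in $\{-1,1\}$, the exact sequence of a pair gives
$$H^2([0,1]^N,Z_0\cup Z_1)\cong H^1(Z_0\cup Z_1)=0.$$
The relative cells of dimensions one and two are the critical pairs and the active faces. The products prescribed by the rules form a relative 2-cochain $\omega$, and a signing is a 1-cochain with coboundary $\omega$. If (11) never holds, each three-dimensional cell admits a signing. Hence $\omega$ is a cocycle, and therefore a coboundary. ∎

The assumption on void rules cannot be dropped. A matrix with diagonal $-1$ whose graph is a four-cycle, with exactly one positive edge, violates (4) but never satisfies (11).

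## 3 Conditional infimum with respect to a square correspondence

Partition $\{1,\dots,d\}$ into three possibly empty sets $E$, $L$ and $G$, and let
$$K=\{\kappa\in\mathbb R^d\mid\kappa_E=0,\ \kappa_L\ge0,\ \kappa_G\le0\}.$$
The *square correspondence* $\mathfrak R$ is defined by $w\,\mathfrak R\,x\iff x-s(w)\in K$. In the terminology of [4], it is the $K$-epigraph of $s$. The conditional infimum $f=\inf[q\mid\mathfrak R]$, as defined in [3, Definition 1], is
$$f(x)=\inf\big\{q(w)\ \big|\ w_i^2=x_i\ (i\in E),\ \ w_i^2\le x_i\ (i\in L),\ \ w_i^2\ge x_i\ (i\in G)\big\}.\tag{12}$$

From now on we assume that
$$A_{GG}\succ0,\tag{13}$$
which is no restriction when $G=\emptyset$. Under (13), the vector $w$ stays bounded when $w\,\mathfrak R\,x$, $x$ is bounded and $q(w)$ is bounded above. Consequently $f$ is lower semicontinuous, and the infimum (12) is attained on
$$\mathcal D=\operatorname{dom}f=\{x\mid x_{E\cup L}\ge0\}.$$

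Let $N=\{0,1,\dots,d\}$, and put
$$Q=\begin{pmatrix}0&b^\top/2\\b/2&A\end{pmatrix},\qquad\Lambda=\{\lambda\in\mathbb R^N\mid\lambda_L>0,\ \lambda_G<0\}.$$
The semidefinite relaxation of (12) is
$$\varphi(x)=\inf\big\{\langle Q,X\rangle\ \big|\ X\succeq0,\ X_{00}=1,\ x-(X_{11},\dots,X_{dd})\in K\big\}.\tag{14}$$
The function $\varphi$ is convex, satisfies $\varphi\le f$, and equals $+\infty$ outside $\mathcal D$.

**Proposition 9.** *The following are equivalent:*

1. *$f$ is convex;*
2. *$\ker(Q+\operatorname{diag}\lambda)$ is split for every $\lambda\in\Lambda$ such that $Q+\operatorname{diag}\lambda\succeq0$;*
3. *$f=\varphi$.*

**Proof.** It is clear that 3 implies 1.

• We show that 1 implies 2. On $\mathbb R_+\times\mathcal D$, define
$$\hat f(x_0,x)=\min\{z^\top Qz\mid z=(z_0,w),\ z_0^2=x_0,\ w\,\mathfrak R\,x\}=\min_{w\,\mathfrak R\,x}\big(w^\top Aw+\sqrt{x_0}\,b^\top w\big).$$
For $x_0>0$, this is the perspective $x_0f(x/x_0)$, which is convex. By (13), $\hat f$ is continuous in $x_0$ for fixed $x$. So $\hat f$ is convex on all of $\mathbb R_+\times\mathcal D$.

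Let $\lambda\in\Lambda$ be such that $M=Q+\operatorname{diag}\lambda\succeq0$. For $z$ feasible in the definition of $\hat f(x_0,x)$, we have
$$z^\top Qz+\sum_{i=0}^d\lambda_ix_i=z^\top Mz+\sum_{i\in L\cup G}\lambda_i(x_i-z_i^2).$$
All terms on the right are nonnegative. They all vanish exactly when $z\in\ker M$ and $(x_0,x)=s(z)$. Thus $s(\ker M)$ is the zero set of the nonnegative convex function $\hat f+\sum_i\lambda_ix_i$. It is convex, and Lemma 3 applies.

• We show that 2 implies 3. Let $x\in\mathcal D$, and let $X$ be feasible in (14). For small $\delta>0$, put
$$Q^\delta=Q+\delta\operatorname{diag}(\mathbf 1_L-\mathbf 1_G),\qquad x^\delta=x+\delta\mathbf 1,\qquad X^\delta=X+\delta\operatorname{diag}(0,1,\dots,1).$$
Consider the program (14) with data $(Q^\delta,x^\delta)$. The matrix $X^\delta$ is feasible for it. As $x^\delta$ is interior to $\mathcal D$, some diagonal matrix is strictly feasible. The dual constraints are $\lambda_L\ge0$, $\lambda_G\le0$ and $Q^\delta+\operatorname{diag}\lambda\succeq0$. By (13), they hold strictly when $\lambda$ is slightly negative on $G$ and large elsewhere.

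When a semidefinite program and its dual are strictly feasible, both have solutions and their values agree [19, Theorem 3.1]. So there are an optimal $Y$ and a dual feasible $\lambda$ such that $M=Q^\delta+\operatorname{diag}\lambda$ satisfies $MY=0$.

The diagonal of $M-Q$ belongs to $\Lambda$. Hence $\ker M$ has a basis $u^1,\dots,u^r$ with disjoint supports. Write $Y=\sum_{a,c}y_{ac}u^a(u^c)^\top$ with $(y_{ac})\succeq0$, and set
$$z=\sum_a\sqrt{y_{aa}}\,u^a.$$
Then $Mz=0$ and $z_i^2=Y_{ii}$ for all $i$. Up to a global sign, $z=(1,w^\delta)$ with $w^\delta\,\mathfrak R\,x^\delta$. As $M-Q^\delta$ is diagonal,
$$z^\top Q^\delta z=\langle Q^\delta,Y\rangle\le\langle Q^\delta,X^\delta\rangle.$$
By (13), the vectors $w^\delta$ stay bounded as $\delta\to0$. A cluster point $w$ satisfies $w\,\mathfrak R\,x$ and $q(w)\le\langle Q,X\rangle$. Therefore $f(x)\le\varphi(x)$. ∎

A failure of convexity cannot be repaired by distinguishing countably many cases. The first step of the following proof is the midpoint argument of Lubin, Vielma and Zadik [21].

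**Proposition 10.** *Suppose that $f(x)=\min_{n\in\mathbb N}f_n(x)$ for every $x$, where the functions $f_n$ are convex and the minimum is attained. Then $f$ is convex.*

**Proof.** The function $f$ is semialgebraic, so it is of class $C^2$ on a dense open subset $O$ of $\operatorname{int}\mathcal D$ [1, §2.9].

• We have $\nabla^2f\succeq0$ on $O$. Otherwise, $f$ is strictly concave on some segment. By countability, $f$ agrees with the same $f_n$ at two distinct points of this segment. At their midpoint we get $f_n<f$, which is impossible.

• We show that $f$ has an affine minorant that is exact at any given $x\in O$. Let $w$ attain $f(x)$, and put $\kappa=x-s(w)\in K$ and $\lambda=-\nabla f(x)$.

For $\kappa'\in K$ and $t\ge0$, we have $f(x+t\kappa')\le f(x)$, so $\lambda^\top\kappa'\ge0$. For $t\in[0,1]$, we have $f(x-t\kappa)\le q(w)=f(x)$, so $\lambda^\top\kappa=0$.

The function $u\mapsto q(u)-f(s(u)+\kappa)$ is nonnegative and vanishes at $w$. Its first and second order optimality conditions give
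$$\nabla q(w)+2\operatorname{diag}(\lambda)w=0,\qquad A+\operatorname{diag}\lambda\succeq2\operatorname{diag}(w)\nabla^2f(x)\operatorname{diag}(w)\succeq0.$$
Thus $w$ is a global minimizer of $q+\lambda^\top s$. Whenever $u\,\mathfrak R\,y$, we obtain
$$q(u)+\lambda^\top y\ge q(u)+\lambda^\top s(u)\ge q(w)+\lambda^\top s(w)=f(x)+\lambda^\top x.$$
Hence $f(y)\ge f(x)-\lambda^\top(y-x)$ for all $y$.

• It follows that $f$ agrees on $O$ with its closed convex hull $f^{**}$, which is finite on $\mathcal D$. As $f$ is lower semicontinuous and $f^{**}\le f$ is continuous on $\operatorname{int}\mathcal D$, they agree on $\operatorname{int}\mathcal D$. A closed proper convex function is continuous along segments of its domain [16, Corollary 7.5.1]. So, for $x\in\mathcal D$,
$$f(x)\le\liminf_{t\downarrow0}f(x+t\mathbf 1)=\lim_{t\downarrow0}f^{**}(x+t\mathbf 1)=f^{**}(x).$$
Thus $f=f^{**}$ on the convex set $\mathcal D$. ∎

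## 4 Detecting hidden convexity using Schur-signed matrices

The main result is proved in §4.1 and applied to minimization problems in §4.2. In §4.3, we examine the cost of checking its condition.

### 4.1 A necessary and sufficient condition for convexity

Let $J=N\setminus G$, and define the matrix, with blocks indexed by $J$ and $G$,
$$Q^\sharp=\begin{pmatrix}Q/G&Q_{JG}Q_{GG}^{-1}\\Q_{GG}^{-1}Q_{GJ}&-Q_{GG}^{-1}\end{pmatrix}.$$
When $G=\emptyset$, this is just $Q$. The *test matrix* $B$ is obtained from $Q^\sharp$ by replacing the diagonal entries indexed by $E\cup\{0\}$ with $-1$.

**Theorem 11.** *Let $A$ be a symmetric $d\times d$ matrix, let $b\in\mathbb R^d$, and let $(E,L,G)$ be a partition of $\{1,\dots,d\}$ with $A_{GG}\succ0$. For the conditional infimum $f=\inf[q\mid\mathfrak R]$ in (12), the following are equivalent:*

1. *$f$ is convex;*
2. *the test matrix $B$ is Schur-signed;*
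3. *for every $x\in\mathbb R^d$, $f(x)$ is the value of the semidefinite program (14);*
4. *$f$ is the pointwise minimum, attained at each point, of countably many convex functions.*

**Proof.** Items 1, 3 and 4 are equivalent by Propositions 9 and 10. By Theorem 7, it remains to show that item 2 of Proposition 9 is equivalent to the splitting property of $B$.

For $\lambda\in\Lambda$, put $\mu_i=-1/\lambda_i>0$ for $i\in G$, and
$$M=Q+\operatorname{diag}\lambda,\qquad M^\sharp=Q^\sharp+\operatorname{diag}(\lambda_J,\mu).$$
On $\mathbb R^N\times\mathbb R^G$, consider the quadratic form
$$\Psi(z,y)=z^\top Qz+\sum_{i\in J}\lambda_iz_i^2-2y^\top z_G+\sum_{i\in G}\mu_iy_i^2.$$
Its minimum over $y$ is $z^\top Mz$, attained only at $y_i=z_i/\mu_i$. Its minimum over $z_G$ is attained, and is the value of the quadratic form of $M^\sharp$ at $(z_J,y)$. Hence
$$M\succeq0\iff\Psi\ge0\iff M^\sharp\succeq0.$$
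In that case, both kernels are projections of the zero set of $\Psi$. So $\ker M^\sharp$ is the image of $\ker M$ under the invertible diagonal map that divides $z_i$ by $\mu_i$ for $i\in G$. One kernel is split if and only if the other is.

Finally, as $\lambda$ ranges over $\Lambda$, the positive semidefinite matrices $M^\sharp$ are exactly the positive semidefinite matrices $B+\operatorname{diag}\nu$ with $\nu>0$. Indeed, the components of $\lambda$ on $E\cup\{0\}$ are free, and a diagonal entry of a positive semidefinite matrix always exceeds $-1$. ∎

By item 4, if $B$ is not Schur-signed, then the epigraph of $f$ is not a countable union of convex sets. It therefore has no mixed-integer convex formulation in the sense of [21]. This strengthens the necessity part of [3, Proposition 8] even when all constraints are equalities.

### 4.2 Hidden convexity in linear-quadratic minimization problems

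**Proposition 12.** *If $B$ is Schur-signed then, for every convex set $C\subset\mathbb R^d$,*
$$\inf_{s(w)\in C-K}q(w)=\inf_{x\in C}f(x)=\inf\big\{\langle Q,X\rangle\ \big|\ X\succeq0,\ X_{00}=1,\ (X_{11},\dots,X_{dd})\in C-K\big\},\tag{15}$$
*and the last two problems are convex. If $x^*\in\mathcal D$ minimizes $f$ over $C$, then every $w$ attaining $f(x^*)$ solves the first problem. If $B$ is not Schur-signed, the second equality in (15) fails for some singleton $C$.*

**Proof.** We have $s(w)\in C-K$ if and only if $w\,\mathfrak R\,x$ for some $x\in C$. This gives the first equality and the statement on minimizers, as in [3, Proposition 6]. The last term of (15) is $\inf_C\varphi$, so the rest follows from Theorem 11. ∎

With $L=\{1,\dots,d\}$, the feasible sets in (15) include symmetric boxes, $\ell_p$ balls for $p\ge2$, and intersections of centered axis-parallel ellipsoids.

We first specialize Theorem 11 to two cases with known antecedents.

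**Corollary 13.** *If all constraints are equalities, $f$ is convex if and only if $(A,b)$ satisfies (1). If all constraints are lower bounds and $A\succ0$, $f$ is convex if and only if $(-A^{-1},A^{-1}b)$ satisfies (1).*

**Proof.** In both cases, $B$ has negative diagonal. Apply (4) with $R=\emptyset$, and normalize the signs so that $\varepsilon_0=1$. ∎

The first statement is the characterization of Chancelier and De Lara, and the second is the counterpart of Reiersøl's condition. The next corollary provides new classes.

**Corollary 14.** *Let $G=\emptyset$ and $R=\{i\in L\mid A_{ii}>0\}$, and suppose that $A_{RR}\succ0$. Then $f$ is convex if and only if there is $\varepsilon\in\{-1,1\}^{N\setminus R}$ such that*
$$\varepsilon_i\varepsilon_j(Q/F)_{ij}\le0\quad\text{for all }F\subset R\text{ and distinct }i,j\in N\setminus R.\tag{16}$$
*With $a_i=Q_{RR}^{-1/2}Q_{Ri}$, a sufficient condition for (16) is*
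$$\varepsilon_i\varepsilon_j\big(Q_{ij}+(Q/R)_{ij}\big)\le-\|a_i\|\,\|a_j\|\quad\text{for all distinct }i,j\in N\setminus R.\tag{17}$$

**Proof.** For $F\subset R$, the matrices $B/F$ and $Q/F$ have the same off-diagonal entries, so (16) is (4).

Let $\Pi$ be the orthogonal projector onto the span of the columns of $Q_{RR}^{1/2}$ indexed by $F$. Then $(Q/F)_{ij}=Q_{ij}-a_i^\top\Pi a_j$, and therefore
$$2(Q/F)_{ij}=Q_{ij}+(Q/R)_{ij}-a_i^\top(2\Pi-\mathrm{Id})a_j.$$
As $2\Pi-\mathrm{Id}$ is orthogonal, (17) implies (16). ∎

Condition (17) allows any positive definite block $A_{RR}$, any signs in the couplings between $R$ and its complement, and any number of negative eigenvalues outside that block. It holds as soon as the off-diagonal entries of $Q$ outside $R$ are negative enough.

**Example.** Let $d=3$, $L=\{1,2,3\}$ and
$$q(w)=-w_1^2-w_2^2+t\,w_3^2-2w_1w_2+2w_1w_3-2w_2w_3-2w_1-2w_2+2w_3.$$
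For every $t$, the function $q$ is nonconvex, and (1) fails because $A_{12}A_{13}A_{23}>0$. The graph of $Q$ is complete, so there is no decomposition into smaller cliques as in [11].

For $t\le0$, the set $R$ is empty and (16) fails. For $t>0$, we have $R=\{3\}$. The entries $01$, $02$ and $12$ of $Q$ all equal $-1$, and those of $Q/R$ are $-1-1/t$, $-1+1/t$ and $-1+1/t$. Hence $f$ is convex if and only if $t\ge1$. For $t>1$, convexity persists under all small perturbations of $(A,b)$.

### 4.3 Complexity of the test

Only indices in $L$ can carry a positive diagonal entry of $B$. So $B$ has at most $(d+1)2^{|L|}$ critical pairs, and propagating signs along the rules decides convexity in $2^{|L|}d^{O(1)}$ arithmetic operations. This is polynomial when there are no upper bounds. With upper bounds, no criterion can be checked in polynomial time unless $\mathrm P=\mathrm{NP}$.

**Proposition 15.** *For rational $(A,b)$ and $L=\{1,\dots,d\}$, deciding whether $f$ is convex is coNP-hard, even if $A$ has at most one negative eigenvalue.*

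**Proof.** Deciding whether a simple graph on $n$ vertices has a cut with at least $m\ge1$ edges is NP-complete [6]. Let $\mathcal L$ be the Laplacian of the graph, so that $0\preceq\mathcal L\preceq n\,\mathrm{Id}$. By the Cauchy–Schwarz inequality, the maximum of $y^\top\mathcal L\bar y$ over $y,\bar y\in\{0,1\}^n$ is attained with $y=\bar y$. It is therefore the size of a maximum cut.

Let $N=\{0,1\}\cup R$, where $R$ is the union of two copies $V$ and $\bar V$ of the vertex set. With $\eta=1/(8n^3)$, define $Q$ by
$$Q_{RR}=\mathrm{Id}+\eta\begin{pmatrix}0&\mathcal L\\\mathcal L&0\end{pmatrix},\quad Q_{R0}=\mathbf 1_V,\quad Q_{R1}=\mathbf 1_{\bar V},\quad Q_{01}=-\eta\big(m-\tfrac12\big),\quad Q_{00}=Q_{11}=0.$$
As $Q_{RR}\succ0$, the matrix $A$ has at most one negative eigenvalue. As $Q_{01}<0$, Corollary 14 shows that $f$ is convex if and only if $(Q/F)_{01}\le0$ for all $F\subset R$.

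Let $(y,\bar y)$ be the indicator vector of $F$. Expanding $Q_{FF}^{-1}$ in a Neumann series gives
$$\Big|(Q/F)_{01}-\eta\big(y^\top\mathcal L\bar y-m+\tfrac12\big)\Big|\le n\,\frac{(\eta n)^2}{1-\eta n}\le\frac\eta4.$$
As $y^\top\mathcal L\bar y$ is an integer, $f$ is convex if and only if every cut has fewer than $m$ edges. ∎

## 5 Conclusion

The sign condition (1) is the equality case of a criterion that applies to upper and lower bounds on the squares as well. For each square correspondence satisfying (13), the conditional infimum of a linear-quadratic function is convex exactly when the test matrix is Schur-signed. The associated minimization problems are then solved by their semidefinite relaxations. In every other case, the conditional infimum has no mixed-integer convex formulation.

Two questions are left open. First, we do not know whether the recognition problem belongs to coNP for all data. When no rule is void, Corollary 8 provides short certificates of nonconvexity. Second, we have only treated cones $K$ that are products of half-lines and of $\{0\}$. A criterion for general polyhedral cones would cover all systems of simultaneously diagonalizable homogeneous quadratic constraints.

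## References

[1] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[2] S. Burer and Y. Ye. Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs. *Math. Program.*, 181:1–17, 2020.

[3] J.-P. Chancelier and M. De Lara. Conditional infimum and hidden convexity in optimization. arXiv:2104.05266, 2021.

[4] J.-P. Chancelier and M. De Lara. Conditional infimum, hidden convexity and S-procedure. arXiv:2609.24661, 2026.

[5] D. Cifuentes, C. Harris and B. Sturmfels. The geometry of SDP-exactness in quadratic optimization. arXiv:1804.01796, 2018.

[6] M. R. Garey, D. S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*, 1:237–267, 1976.

[7] F. Harary. On the notion of balance of a signed graph. *Michigan Math. J.*, 2:143–146, 1953.

[8] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

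[9] Y. Hu, R. Xian, Q. Wu, Q. Fan, L. Yin and H. Zhao. Revisiting scalarization in multi-task learning: a theoretical perspective. *NeurIPS*, 2023.

[10] S. Kim and M. Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. *Comput. Optim. Appl.*, 26:143–154, 2003.

[11] M. Kojima, S. Kim and N. Arima. Local-to-global exactness of SDP relaxations for sparse QCQPs. arXiv:2606.21823, 2026.

[12] H. C. Longuet-Higgins. The intersection of potential energy surfaces in polyatomic molecules. *Proc. Roy. Soc. London A*, 344:147–156, 1975.

[13] L. Ning, T. T. Georgiou, A. Tannenbaum and S. P. Boyd. Linear models based on noisy data and the Frisch scheme. *SIAM Rev.*, 57:167–197, 2015. Theorem numbers refer to arXiv:1304.3877.

[14] Y. Qiu and E. A. Yıldırım. On exact and inexact RLT and SDP-RLT relaxations of quadratic programs with box constraints. arXiv:2303.06761, 2023.

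[15] O. Reiersøl. Confluence analysis by means of lag moments and other methods of confluence analysis. *Econometrica*, 9:1–24, 1941.

[16] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[17] A. Shapiro. Weighted minimum trace factor analysis. *Psychometrika*, 47:243–264, 1982.

[18] S. Sojoudi and J. Lavaei. Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure. *SIAM J. Optim.*, 24:1746–1778, 2014.

[19] L. Vandenberghe and S. Boyd. Semidefinite programming. *SIAM Rev.*, 38:49–95, 1996.

[20] S. Zhang. Quadratic maximization and semidefinite relaxation. *Math. Program.*, 87:453–465, 2000.

[21] M. Lubin, J. P. Vielma and I. Zadik. Mixed-integer convex representability. *Math. Oper. Res.*, 47:720–749, 2022.
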